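\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lp}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\hr}{hr}

\title{Two Inner Neurons Are Worth One Residual Coordinate:\\
The Exact Width Trade-off for Uniform Approximation\\ by Residual Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the trade-off between the block width $w$ and the inner width $q$ of a residual neural network with input dimension $n$ and output dimension $m$. If $w\ge\max\{m,\frac32n+1\}$, these networks uniformly approximate exactly the same maps as LeakyReLU multilayer perceptrons of width $w+\lceil q/2\rceil$. This holds on every compact set, for ReLU, LeakyReLU, ReLU-like and all smooth non-polynomial activation functions. One inclusion holds for all widths and all continuous activations. The other fails for ReLU and $q=1$ whenever $2\le n\le m=w\le\frac32n$, so the constant $\frac32$ is optimal. Writing $\Omega(n,m)$ for the minimum width of LeakyReLU perceptrons, we conclude that the minimum block width equals $\max\{m,\Omega(n,m)-\lceil q/2\rceil\}$ whenever this number is at least $\frac32n+1$. In particular, it equals $\Omega(n,m)-1$ for inner width one and $n+3\le m\le2n$. Inner width $n-1$ makes block width $\max\{m,\lceil3n/2\rceil+1\}$ universal for all $n\ge2$.
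\end{abstract}

\section{Introduction}

\subsection{Motivation}
A residual neural network (ResNet) \citep{He} carries a state in $\R^w$ and repeatedly adds to it the output of a hidden layer with $q$ neurons. The two widths are different resources. The $w$ coordinates of the state persist through the network, whereas the $q$ inner neurons are discarded at the end of each block.

For $L^p$ approximation of maps $\R^n\to\R^m$ the inner width plays no role: \citet{Zhou} showed that the minimum block width is $\max\{n,m\}$ already for $q=1$. For uniform approximation they obtained
\begin{equation}\label{eq:old}
\max\{n,m\}\le w_{\min}\le\min\{n+m,\max\{2n+1,m\}\}.
\end{equation}
Neither bound depends on $q$, and the upper bound is the one known for multilayer perceptrons (MLPs). They also gave examples in which a narrow ResNet creates self-intersections that an MLP of the same width cannot. This raises three questions.
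\begin{itemize}
\item Which maps can be uniformly approximated with block width $w$ and inner width $q$?
\item At what rate can inner width replace block width?
\item How much width do skip connections save in comparison with MLPs?
\end{itemize}
We answer these questions for all $q$ and all $w\ge\max\{m,\frac32n+1\}$, and we show that the answer to the first changes at $w=\frac32n$.

\subsection{Related Work}
The minimum width of MLPs has been studied by \citet{Hanin}, \citet{Kidger}, \citet{Park} and \citet{Cai}, among others. \citet{Hwang} identified the minimum width $\Omega(n,m)$ of LeakyReLU MLPs with the least dimension in which all maps can be approximated by projections of embeddings. \citet{Chu} used immersions of projective spaces to prove $\Omega(n,m)=n+m$ for $n\in\{2,3,4,7,8\}$ and $m\le n$. Projections of embeddings also have a topological literature \citep{Akhmetiev}.

For ResNets, \citet{Lin} proved $L^1$ universality with inner width one, and \citet{Li} and \citet{Tabuada} proved universality by control-theoretic methods. \citet{Ren} showed that residual blocks can unlink data by folding. \citet{Mijoski} studied the exact absorption of a skip connection into a hidden layer. The work closest to ours is \citet{Zhou}. Its upper bound uses residual blocks only to approximate diffeomorphisms, so it cannot go below $\Omega(n,m)$. Our subject is the power of the non-invertible blocks.

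\subsection{Contributions of this Paper}
Table~\ref{tab} compares the results with earlier ones.
\begin{itemize}
\item For $w\ge\max\{m,\frac32n+1\}$, ResNets of widths $(w,q)$ and MLPs of width $w+\lceil q/2\rceil$ have the same uniform closure (Theorem~\ref{thm:main}). This is a statement about every individual target map. Only one block needs more than one neuron.
\item We determine the minimum block width as a function of $q$, in terms of $\Omega(n,m)$, throughout this range (Theorem~\ref{thm:width}). For $m\ge\frac32n+1$ this describes all universal pairs $(w,q)$. For inner width one it covers all $m\ge n+3$.
\item Inner width less than $n$ attains the optimal block width $m$ for all $m\ge\frac32n+1$ and $n\ge2$ (Corollary~\ref{cor}). The bounds \eqref{eq:old} give this value only for $m\ge2n+1$. At the lower end of the new range MLPs need width greater than $\frac74n$, so the saving is linear in the dimension.
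\item The equivalence fails when $2\le n\le m=w\le\frac32n$, because of triple points (Theorem~\ref{thm:sharp}).
\end{itemize}
The main ingredient is a factorization theorem (Theorem~\ref{thm:factor}). Up to diffeomorphisms, one explicit block with $2k-1$ neurons produces every pattern of self-intersections that $k$ extra coordinates can resolve.

\subsection{Organization}
Section 2 fixes notation and states the results we quote. Section 3 studies compositions of residual blocks. Section 4 proves the equivalence with MLPs and derives the minimum block width. Section 5 lists what remains open, and Section 6 contains the longer proofs.

\begin{table}[ht]
\centering\small
\caption{Minimum block width for uniform approximation of maps $\R^n\to\R^m$. Our upper bounds hold for admissible activations (Definition~\ref{def:adm}), and our lower bounds for all continuous ones.}
\label{tab}
\medskip
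\begin{tabular}{llll}
\toprule
Reference & Dimensions & Inner width & Block width\\
\midrule
\citet{Zhou} & all & any & bounds \eqref{eq:old}\\
\citet{Zhou} & $m\ge2n+1$ & any & $w_{\min}=m$\\
\midrule
Theorem~\ref{thm:width} & all & $q$ & $w_{\min}\ge\Omega(n,m)-\lceil q/2\rceil$\\
Corollary~\ref{cor}(a) & $n+3\le m\le2n$ & $1$ or $2$ & $w_{\min}=\Omega(n,m)-1$\\
Corollary~\ref{cor}(b) & $m\ge\frac32n+1$ & $q$ & $w_{\min}=\max\{m,\Omega(n,m)-\lceil q/2\rceil\}$\\
Corollary~\ref{cor}(d) & $n\ge2$ & $n-1$ & $w_{\min}\le\max\{m,\lceil3n/2\rceil+1\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations and Definitions}
For classes $\mathcal F,\mathcal G$ of continuous maps $\R^n\to\R^m$, we write $\mathcal G\prec\mathcal F$ if every member of $\mathcal G$ is a locally uniform limit of members of $\mathcal F$. This relation is transitive and compatible with composition. We call $\mathcal F$ \emph{universal} if $C(\R^n,\R^m)\prec\mathcal F$. The standard inclusion of $\R^n$ in a larger Euclidean space is denoted by $\iota$, and the group of smooth diffeomorphisms of $\R^l$ by $\Diff(\R^l)$.

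\begin{definition}[Admissible Activation]\label{def:adm}
A continuous non-polynomial function $\sigma:\R\to\R$ is \emph{admissible} if $\varphi(t)=|t|$ or $\varphi(t)=t^2$ is a locally uniform limit of functions $a_1\sigma(a_2t+a_3)+a_4t+a_5$.
\end{definition}

With $\varphi=|t|$ this covers ReLU, LeakyReLU, and the continuous ReLU-like activations of \citet{Zhou}, whose affine rescalings approximate ReLU. With $\varphi=t^2$ it covers every continuous non-polynomial function having a nonzero second derivative at some point, such as Tanh and Sigmoid.

\subsection{Preliminaries on Differential Topology}
We use three classical theorems.
\begin{itemize}
\item[(T1)] \citep{Palais} A smooth embedding of a closed ball of $\R^n$ into $\R^l$ is the restriction of $\Psi\circ\iota$ for some $\Psi\in\Diff(\R^l)$.
\item[(T2)] (Multi-compression; \citealp[Section 4]{Rourke}) Let a closed $n$-manifold be embedded in $\R^w\times\R^k$ with $k$ independent normal vector fields, where $w>n$. After an arbitrarily $C^0$-small isotopy, its projection to $\R^w$ is an immersion.
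\item[(T3)] (\citealp{Gromov}; see \citealp[Section 7.2]{EM}) Let $N$ be a manifold without compact components. Let $\mathcal R\subset J^1(N,Y)$ be open and invariant under local diffeomorphisms of $N$. Then the space of smooth maps whose $1$-jets lie in $\mathcal R$ includes into the space of continuous sections of $\mathcal R\to N$ by a weak homotopy equivalence. Such sections are called \emph{formal solutions}.
\end{itemize}
By \emph{general position} we mean the usual consequence of Sard's theorem: a generic family with $j$ parameters avoids a countable union of submanifolds of codimension greater than $j$. In particular it avoids a semialgebraic set of such codimension.

\subsection{Preliminaries on ResNets and MLPs}
\begin{definition}[Residual Block and ResNet]
A residual block of block width $w$ and inner width $q$ is a map
\begin{equation}\label{eq:block}
B(p)=p+v_0+\sum_{i=1}^qv_i\,\sigma(\ell_i(p)),\qquad p\in\R^w,
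\end{equation}
where $v_i\in\R^w$ and the $\ell_i:\R^w\to\R$ are affine. The class $\Res^\sigma_{n,m,w,q}$ consists of the maps $T_\beta\circ B_N\circ\dots\circ B_1\circ T_\alpha$, where $N$ is arbitrary, the $B_j$ are such blocks, and $T_\alpha:\R^n\to\R^w$, $T_\beta:\R^w\to\R^m$ are affine.
\end{definition}

This is the architecture of \citet{Zhou}, who write $d_x,d_y,\bar w$ for $n,m,q$. The conjugate of a block by an affine isomorphism is again a block. Hence affine isomorphisms may be inserted between blocks without changing the class.

For $l\ge\max\{n,m,2\}$, let $\MLP_{n,m,l}$ be the class of MLPs of width $l$ and arbitrary depth with activations from the LeakyReLU family. Put
\[
\E_{n,m,l}=\{T_\beta\circ\Phi\circ T_\alpha:\ \Phi\in\Diff(\R^l),\ T_\alpha:\R^n\to\R^l\text{ and }T_\beta:\R^l\to\R^m\text{ affine}\}.
\]
\citet{Hwang} proved $\Diff(\R^l)\prec\MLP_{l,l,l}$. Conversely, every layer of such an MLP is a limit of diffeomorphisms. Therefore
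\begin{equation}\label{eq:hwang}
\E_{n,m,l}\prec\MLP_{n,m,l}\prec\E_{n,m,l}.
\end{equation}
We write $\Omega(n,m)$ for the least $l$ at which these classes are universal. It satisfies $\Omega(n,m)\le\min\{n+m,\max\{2n+1,m\}\}$ \citep{Hwang,Zhou}.

\section{Approximation Properties of Compositions of Residual Blocks}

\subsection{Simulating a Block by Diffeomorphisms}
Storing all inner neurons would take $q$ extra coordinates. Half as many suffice, because the same coordinates can first hold outputs of neurons and then hold inputs of neurons.

\begin{proposition}[Simulation]\label{prop:sim}
For every continuous $\sigma$ and all $n,m,w,q$, we have $\Res^\sigma_{n,m,w,q}\prec\E_{n,m,w+\lceil q/2\rceil}$.
\end{proposition}
\begin{proof}
We may assume $q=2k$. For the block \eqref{eq:block}, define four self-maps of $\R^w\times\R^k$:
\begin{align*}
S_1(p,s)&=\bigl(p,\ s+(\sigma(\ell_i(p)))_{i\le k}\bigr),&
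S_2(p,s)&=\Bigl(p+v_0+\sum_{i\le k}s_iv_i,\ (\ell_{k+i}(p))_{i\le k}\Bigr),\\
S_3(p,s)&=\Bigl(p+\sum_{i\le k}\sigma(s_i)v_{k+i},\ s\Bigr),&
S_4(p,s)&=(p,0).
\end{align*}
Then $S_4S_3S_2S_1(p,0)=(B(p),0)$. The affine maps $S_2,S_4$ are limits of invertible ones. The shears $S_1,S_3$ become diffeomorphisms when $\sigma$ is smoothed. Apply this to every block.
\end{proof}

\subsection{Approximating Diffeomorphisms by Blocks}
The next fact is a standard splitting argument; compare \citet{Li} and \citet{Zhou}. We include it to cover all admissible activations.

\begin{proposition}[Diffeomorphisms]\label{prop:diff}
Let $\sigma$ be continuous and non-polynomial. Every $\Phi\in\Diff(\R^w)$ is a locally uniform limit of compositions of affine isomorphisms and blocks of inner width one.
\end{proposition}
\begin{proof}
We may assume $\Phi(0)=0$ and $d\Phi_0=I$. Then $\Phi_t(p)=\Phi(tp)/t$ is a smooth isotopy from the identity to $\Phi$, generated by a smooth vector field $V_t$. Fix a compact set and a compact neighborhood of its trajectories. On that neighborhood, $V_t$ is within $\varepsilon$ of a field that is piecewise constant in $t$ and has the form $\sum_iv_i\sigma(\ell_i(p))$ on each of finitely many time intervals, because such sums are dense in the continuous fields \citep{Leshno}.

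The composition of the blocks $p\mapsto p+hv_i\sigma(\ell_i(p))$ equals $p+h\sum_iv_i\sigma(\ell_i(p))+o(h)$ uniformly. It therefore differs from the exact flow over a time step $h$ by at most $h\varepsilon+o(h)$. The discrete Gronwall inequality, with the Lipschitz constant of $V_t$, bounds the total error by $O(\varepsilon)+o(1)$ as $h\to0$.
\end{proof}

\subsection{Factoring through a Single Block}
Let $k\ge1$ and $2k-1\le w$. Let
\[
L=\{(P(1),\dots,P(2k-1)):\ P\text{ a real polynomial of degree}<k\}\subset\R^{2k-1},
\]
and let $M$ be one half of the orthogonal projection onto $L^\perp$. For $\varphi(t)=|t|$ or $t^2$, applied coordinatewise, define
\begin{equation}\label{eq:F}
F_k(z,y)=(\varphi(z)-Mz,\ y),\qquad(z,y)\in\R^{2k-1}\times\R^{w-2k+1}.
\end{equation}
Put $F_0=\mathrm{Id}$. The map $F_1$ is a fold. On $L$, the map $F_k$ identifies $z$ with $-z$ and nothing else. This is real phase retrieval from $2k-1$ measurements \citep{Balan}. The term $Mz$ will make these identifications stable.

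\begin{proposition}[Realizing $F_k$]\label{prop:F}
Let $\sigma$ be admissible, with $\varphi$ as in Definition~\ref{def:adm}. Then $F_k$ is a locally uniform limit of maps $T\circ B$, where $T$ is a linear isomorphism and $B$ is one block of inner width $2k-1$.
\end{proposition}
\begin{proof}
In \eqref{eq:F}, replace $\varphi$ by $a_1\sigma(a_2t+a_3)+a_4t+a_5$, with $a_4$ perturbed so that $a_4I-M$ is invertible. Then factor out $T=(a_4I-M)\oplus I$.
\end{proof}

\begin{theorem}[Factorization]\label{thm:factor}
Let $2w\ge3n+2$, $k\ge1$, and $\varphi(t)=|t|$ or $t^2$. Every $f\in\E_{n,w,w+k}$ is a locally uniform limit of maps
\[
\Phi\circ F_j\circ\Psi\circ\iota,\qquad\Phi,\Psi\in\Diff(\R^w),\quad0\le j\le k,\quad 2j-1\le w.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

Here is the plan of that proof. A generic approximation of $f$ has a manifold of double points and no triple points. The $k$ discarded coordinates give an odd map from this manifold to $L\setminus\{0\}$. We use this map to place the two members of each double pair at opposite points of $L$, where $F_k$ glues them. An $h$-principle makes the two sheets cross as they do in the target. Finally we shrink the domain onto a cone over the double points, whose dimension is so small that nothing else is glued.

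\section{Minimum Block Width of ResNets}

\subsection{Equivalence of ResNets and MLPs}
\begin{theorem}[Exact Width Trade-off]\label{thm:main}
Let $\sigma$ be admissible, $q\ge1$, and $w\ge\max\{m,\frac32n+1\}$. For every compact $K\subset\R^n$, the classes
\[
\Res^\sigma_{n,m,w,q}\qquad\text{and}\qquad\MLP_{n,m,\,w+\lceil q/2\rceil}
\]
have the same closure in $C(K,\R^m)$. The closure is unchanged if all blocks but one are required to have inner width one.
\end{theorem}
\begin{proof}
Put $k=\lceil q/2\rceil$, so that $2k-1\le q$. One inclusion follows from Proposition~\ref{prop:sim} and \eqref{eq:hwang}. For the other, let $f\in\E_{n,m,w+k}$. Appending $w-m$ zero outputs gives a member of $\E_{n,w,w+k}$, which Theorem~\ref{thm:factor} approximates by $\Phi F_j\Psi\iota$ with $j\le k$. Apply Proposition~\ref{prop:diff} to $\Phi$ and $\Psi$, and Proposition~\ref{prop:F} to $F_j$. Then discard the appended outputs.
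\end{proof}

\subsection{Minimum Block Width for Every Inner Width}
\begin{definition}[Minimum Block Width]
We write $w_{\min}(n,m,q)$ for the least $w$ such that $\Res^\sigma_{n,m,w,q}$ is universal.
\end{definition}

\begin{theorem}[Minimum Block Width]\label{thm:width}
Put $w_*=\max\{m,\ \Omega(n,m)-\lceil q/2\rceil\}$. For every continuous $\sigma$ we have $w_{\min}(n,m,q)\ge\max\{w_*,n\}$. For admissible $\sigma$ we have
\[
w_{\min}(n,m,q)\le\max\{w_*,\ \lceil3n/2\rceil+1\},
\]
and hence $w_{\min}(n,m,q)=w_*$ whenever $w_*\ge\frac32n+1$.
\end{theorem}
\begin{proof}
The bound $w_{\min}\ge\max\{n,m\}$ holds for every inner width \citep{Zhou}. Proposition~\ref{prop:sim} gives $w_{\min}+\lceil q/2\rceil\ge\Omega(n,m)$. The upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

To obtain numbers we need lower bounds on $\Omega$. Let $\hr(N)=8a+2^b$ be the Hurwitz--Radon number, where $N$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

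\begin{proposition}[Lower Bounds on $\Omega$]\label{prop:omega}
Let $n<m\le2n$. Then $\Omega(n,m)\ge n+\lfloor m/2\rfloor+1$. If $2n-m<\hr(n+1)$, then $\Omega(n,m)=2n+1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:omega}, which adapts the argument of \citet{Chu} to $m>n$.
\end{proof}

\begin{corollary}[Consequences]\label{cor}
Let $\sigma$ be admissible.
\begin{itemize}
\item[(a)] If $n+3\le m\le2n$, then $w_{\min}(n,m,1)=w_{\min}(n,m,2)=\Omega(n,m)-1$.
\item[(b)] If $m\ge\frac32n+1$, then $\Res^\sigma_{n,m,w,q}$ is universal if and only if $w\ge m$ and $w+\lceil q/2\rceil\ge\Omega(n,m)$. If also $m\le2n$, the least inner width that makes block width $m$ universal is $2(\Omega(n,m)-m)-1$, which lies between $2n-m$ and $2(2n-m)+1$.
\item[(c)] If $\frac32n+1\le m\le2n$ and $2n-m<\hr(n+1)$, then $w_{\min}(n,m,q)=\max\{m,\ 2n+1-\lceil q/2\rceil\}$ for all $q$.
\item[(d)] If $n\ge2$, then $w_{\min}(n,m,n-1)\le\max\{m,\lceil3n/2\rceil+1\}$.
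\end{itemize}
\end{corollary}
\begin{proof}
In (a), Proposition~\ref{prop:omega} gives $\Omega-1\ge n+\lfloor m/2\rfloor\ge\max\{m,\frac32n+1\}$, so Theorem~\ref{thm:width} applies. Parts (b) and (c) follow from the same two results and the bound $\Omega\le\max\{2n+1,m\}$. For (d), use that bound and $2n+1-\lceil(n-1)/2\rceil=\lceil3n/2\rceil+1$.
\end{proof}

Theorem~\ref{thm:width} also gives exact values for equal dimensions. By \citet[Theorem 3.1]{Chu}, $\Omega(4,4)=8$ and $\Omega(8,8)=16$. Hence $w_{\min}(4,4,1)=7$, and $w_{\min}(8,8,q)$ equals $15,15,14,14,13,13$ for $q=1,\dots,6$.

\subsection{Difference between ResNets and MLPs below the Threshold}
Generic maps $\R^n\to\R^w$ can have triple points exactly when $2w\le3n$. The same dimension count delimits the metastable range of embedding theory \citep{Haefliger}. It marks a real change for ResNets too.

\begin{theorem}[Sharpness of the Range]\label{thm:sharp}
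If $2\le n\le w\le\frac32n$, then $\MLP_{n,w,w+1}\not\prec\Res^{\mathrm{ReLU}}_{n,w,w,1}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Discussion}
In the range of Theorem~\ref{thm:main}, the two widths of a ResNet affect its uniform closure only through $w+\lceil q/2\rceil$, and the choice of admissible activation does not affect it. The first inner neuron is worth one coordinate, the second is worth nothing, the third is worth another coordinate, and so on. Every future result on $\Omega(n,m)$ transfers to ResNets through Theorem~\ref{thm:width}.

Several questions remain. We do not compute $\Omega(n,m)$ in general. For even $n$, Theorems~\ref{thm:main} and~\ref{thm:sharp} decide the validity of the equivalence for every $w\ge n$, but for odd $n\ge3$ they leave the value $w=(3n+1)/2$. For $w\le\frac32n$ we prove only that $w+\lceil q/2\rceil\ge\Omega(n,m)$ is necessary for universality, and we do not determine the trade-off there. Finally, our construction gives no bound on the depth.

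\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
Fix a compact set $K\subset\R^n$. Put $c=w-n$ and $d=2n-w$. The hypothesis $2w\ge3n+2$ gives
\begin{equation}\label{eq:dims}
n=d+c,\qquad w=d+2c,\qquad c\ge d+2,\qquad w\ge3d+4.
\end{equation}

\subsubsection{A normal form for the target}
Perturb the outer affine maps of $f$ to have full rank, and absorb changes of coordinates into the diffeomorphism. Then $f$ is the projection to $\R^w$ of $\Gamma\circ\iota$, with $\Gamma\in\Diff(\R^{w+k})$. Identify $\R^n$ with the complement of a pole in the round sphere $S^n\subset\R^{w+k}$. By (T1), $\Gamma\circ\iota$ agrees on $K$ with the restriction to $S^n$ of another diffeomorphism of $\R^{w+k}$. This embedding of $S^n$ has trivial normal bundle.

By (T2) and transversality, it is uniformly close to an embedding $(g,h):S^n\to\R^w\times\R^k$ in which $g$ is an immersion with transverse double points. Since $3n<2w$, we can also arrange that $g$ has no triple points. After a small rotation the pole is not a double point. It suffices to approximate $g$ on $K$.

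The points sharing their $g$-value with another point form a closed $d$-manifold $\Sigma\subset\R^n$. If $\Sigma$ is empty, (T1) finishes the proof with $j=0$. Otherwise, exchanging the two preimages defines a free involution $\tau$ of $\Sigma$. Put $\Delta=\Sigma/\tau$. The map $x\mapsto h(x)-h(\tau x)$ is an odd map
\begin{equation}\label{eq:odd}
\Sigma\to\R^k\setminus\{0\},
\end{equation}
meaning that it changes sign under $\tau$. If $k>d+1$, its composition with a generic linear map to $\R^{d+1}$ is still nowhere zero. We use $h$ only through \eqref{eq:odd}, so we may assume
\[
k\le d+1.
\]
For the rest of the proof, $q=2k-1$ and $F=F_k$.

By transversality, $dg_x$ identifies the normal space of $\Sigma$ at $x$ with the normal space of the immersion $g$ at $\tau x$. The normal bundle of $g$ over $\R^n$ is trivial. Hence $\Sigma$ has a bounded tubular neighborhood $\Sigma\times\R^c\subset\R^n$. Let $D$ be a closed ball centered at $0$ that contains this neighborhood and $K$ in its interior.

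Let $Q$ be the vector bundle of rank $w$ over $\Delta$ with fibers
\[
Q_{\{x,\tau x\}}=(T_x\R^n\oplus T_{\tau x}\R^n)\big/\{(t,-d\tau(t)):t\in T_x\Sigma\}.
\]
Let $\Lp$ be the Banach space of Lipschitz maps $\gamma:D\to\R^w$ with $\gamma\circ\tau=\gamma$ on $\Sigma$. A smooth $\gamma\in\Lp$ induces a fiberwise linear map
\[
\delta\gamma:Q\to\R^w,\qquad\delta\gamma[X,X']=d\gamma_xX+d\gamma_{\tau x}X'.
\]
Transversality says that $\delta g$ is an isomorphism on each fiber.

\subsubsection{Maps with the same double points}
Let $\Lambda\subset D\times D$ be the disjoint union of the diagonal and the graph of $\tau$. Let $\rho(x,x')$ be the distance from $(x,x')$ to $\Lambda$. Every $\gamma\in\Lp$ satisfies
\begin{equation}\label{eq:lip}
|\gamma(x)-\gamma(x')|\le2\Lip(\gamma)\,\rho(x,x').
\end{equation}
Call $\gamma\in\Lp$ \emph{tight} on $U\subset D$ if $|\gamma(x)-\gamma(x')|\ge\kappa\rho(x,x')$ for some $\kappa>0$ and all $x,x'\in U$. Neighborhoods below are taken in $D$.

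\begin{lemma}[Transport]\label{lem:transport}
Let $\gamma_s$, $0\le s\le1$, be a continuous path in $\Lp$, with each $\gamma_s$ tight near a compact set $Z$. Then $\gamma_1=\Phi\circ\gamma_0$ near $Z$, where $\Phi$ is a locally uniform limit of diffeomorphisms of $\R^w$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, tightness on a given set is an open condition in $\Lp$, with locally uniform constant. By compactness of $[0,1]$, one neighborhood $U$ and one $\kappa$ serve for all $s$. If $\Lip(\gamma_t-\gamma_s)\le\kappa/4$, the rule $\gamma_s(x)\mapsto\gamma_t(x)-\gamma_s(x)$ is a well-defined $\frac12$-Lipschitz map on $\gamma_s(U)$. By Kirszbraun's theorem it has a $\frac12$-Lipschitz extension $\chi$ to $\R^w$. Then $\gamma_t=(\mathrm{Id}+\chi)\circ\gamma_s$ on $U$, and mollifying $\chi$ turns $\mathrm{Id}+\chi$ into a diffeomorphism. Subdivide $[0,1]$ and compose.
\end{proof}

\subsubsection{Properties of the block}
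Put
\[
H_0=L\times\R^{w-q},\qquad H=(L\setminus\{0\})\times\R^{w-q},\qquad\theta(z,y)=(-z,y).
\]
For $r\in\R^q$ let $A_r=(\diag(r)-M)\oplus I_{w-q}$. For $p=(z,y)$ let $\partial(p)=\prod_i\partial\varphi(z_i)$, where $\partial\varphi$ is the subdifferential. The matrices $A_r$ with $r\in\partial(p)$ replace the derivative of $F$ at $p$. Since $M$ vanishes on $L$,
\begin{equation}\label{eq:sym}
A_{-r}\theta=A_r\quad\text{on }H_0,\qquad\text{for every }r\in\R^q.
\end{equation}
We will repeatedly use the following consequence of convexity.
\begin{itemize}
\item[($*$)] Let convex functions $\varphi_j$ converge uniformly to $\varphi$. Then subgradients and secant slopes of $\varphi_j$, taken at points tending to $t$, are bounded and accumulate only in $\partial\varphi(t)$.
\end{itemize}

\begin{lemma}[The Block]\label{lem:block}
\begin{itemize}
\item[(i)] For $z\in L\setminus\{0\}$, the set $J(z)=\{i:z_i=0\}$ has at most $k-1$ elements. If $|J|\le k-1$, the coordinate projections $L\to\R^J$ and $L^\perp\to\R^J$ are onto.
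\item[(ii)] For $p,p'\in H$, we have $F(p)=F(p')$ if and only if $p'\in\{p,\theta p\}$.
\item[(iii)] $F$ is finite-to-one.
\item[(iv)] The pairs $(p,S)\in\R^w\times\mathrm{Hom}(\R^n,\R^w)$ for which $A_rS$ is non-injective for some $r\in\partial(p)$ form a semialgebraic set of codimension at least $c+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A nonzero polynomial of degree less than $k$ has at most $k-1$ zeros, and interpolation shows that $L\to\R^J$ is onto. If $L^\perp\to\R^J$ were not onto, some nonzero vector of $L$ would be supported on $J$. It would have at least $q-|J|\ge k$ zeros.

(ii) If two such polynomials satisfy $|P|=|P'|$ at $2k-1$ points, then $(P-P')(P+P')=0$.

(iii) For $\varphi=|t|$, the map $\varphi(z)-Mz$ equals $\diag(\epsilon)-M$ on the orthant with sign vector $\epsilon$. This matrix is invertible because $\|M\|\le\frac12$. For $\varphi=t^2$, the quotient of the polynomial ring by the equations $z_i^2=(Mz)_i+b_i$ is spanned by square-free monomials, so there are finitely many solutions.

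(iv) Consider the pairs $(p,\ell)$ in which $\ell$ is a line in $\ker A_r$ for some $r\in\partial(p)$. Such a line is spanned by a vector $(\xi,0)$. We claim that these pairs form a set of dimension at most $w-1$.

For $\varphi=|t|$, fix the signs of $z$ and its zero set $J$. Then $p$ has $w-|J|$ parameters. The rows of $\diag(r)-M$ outside $J$ are fixed and independent, so $\xi$ lies in a fixed space of dimension $|J|$. For $\varphi=t^2$, fix the support of $\xi$, of size $j$. Then $\ell$ has at most $j-1$ parameters and determines $j$ coordinates of $z$. The claim follows in both cases.

Non-injective maps $S$ have codimension $c+1$. Injective maps whose image contains a given line have codimension $c$. Together with the claim, this proves (iv).
\end{proof}

Call a smooth map $e:D\to\R^w$ \emph{adapted} if $e(\Sigma)\subset H$, if $e\circ\tau=\theta\circ e$ on $\Sigma$, and if
\[
\delta_re:\ [X,X']\mapsto A_r\,de_xX+A_{-r}\,de_{\tau x}X'
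\]
is an isomorphism $Q_{\{x,\tau x\}}\to\R^w$ for all $x\in\Sigma$ and $r\in\partial(e(x))$. This map is well defined by \eqref{eq:sym}.

\begin{lemma}[Criterion for Tightness]\label{lem:tight}
Let $e$ be adapted and let $Z\subset D$ be compact. Assume that
\begin{itemize}
\item[(a)] if $x,x'\in Z$ and $F(e(x))=F(e(x'))$, then $(x,x')\in\Lambda$;
\item[(b)] $A_r\,de_x$ is injective for all $x\in Z$ and $r\in\partial(e(x))$.
\end{itemize}
Then $\widetilde F\circ e$ is tight near $Z$ whenever $\widetilde F$ is given by \eqref{eq:F} with an even convex function sufficiently close to $\varphi$ in the uniform norm.

Likewise, a smooth $\gamma\in\Lp$ is tight near $Z$ if $\delta\gamma$ is an isomorphism, $d\gamma$ is injective along $Z$, and $\gamma$ identifies no pair of $Z\times Z$ outside $\Lambda$.
\end{lemma}
\begin{proof}
Evenness gives $\widetilde F\circ e\in\Lp$. If the first claim fails, there are even convex $\varphi_j\to\varphi$, with associated maps $\widetilde F_j$, and pairs $(x_j,x_j')\notin\Lambda$ converging to some $(x,x')\in Z\times Z$, such that
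\[
|\widetilde F_j(e(x_j))-\widetilde F_j(e(x_j'))|=o(\rho(x_j,x_j')).
\]
By (a), $(x,x')\in\Lambda$.

Suppose $x'=x$. For any $p=(z,y)$ and $p'=(z',y')$ we have $\widetilde F_j(p)-\widetilde F_j(p')=A_r(p-p')$, where $r_i$ is the secant slope of $\varphi_j$ between $z_i$ and $z_i'$. If these coincide, we take a subgradient. Apply this to $e(x_j),e(x_j')$ and divide by $|x_j-x_j'|\ge\rho(x_j,x_j')$. By ($*$), a subsequence yields a unit vector in $\ker(A_r\,de_x)$ with $r\in\partial(e(x))$. This contradicts (b).

Suppose $x'=\tau x$. Now take the secant slope between $z_i$ and $-z_i'$. Evenness gives
\[
\widetilde F_j(p)-\widetilde F_j(p')=A_rp-A_{-r}p'.
\]
For every $r$, the smooth map $(x_1,x_2)\mapsto A_re(x_1)-A_{-r}e(x_2)$ vanishes on the graph of $\tau$, by \eqref{eq:sym}. Expand it at the point of that graph nearest to $(x_j,x_j')$, and divide by $\rho(x_j,x_j')$. A subsequence yields $r\in\partial(e(x))$ and a unit vector $(X,X')$ normal to the graph with $\delta_re[X,-X']=0$. Since $[X,-X']\ne0$, this contradicts adaptedness.

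For $\gamma$, use the same argument with $\widetilde F_j$, $A_r$ and $\theta$ replaced by the identity.
\end{proof}

\subsubsection{Construction near the double points}
For $\eta>0$, put $\varphi_\eta(t)=\sqrt{t^2+\eta^2}$ if $\varphi=|t|$, and $\varphi_\eta=\varphi$ if $\varphi=t^2$. Let $F^\eta$ be the smooth map obtained by using $\varphi_\eta$ in \eqref{eq:F}.

\begin{lemma}[Local Model]\label{lem:local}
There is an adapted map $e$, injective on $\Sigma$, such that $\delta(F^\eta\circ e)$ is homotopic to $\delta g$ through isomorphisms for all small $\eta$.
\end{lemma}
\begin{proof}
\emph{Step 1: an open relation.}
Put $c'=c-k+1\ge2$ and write $\R^c=\R^{c'}\times L^\perp$. Consider the manifolds
\[
\widetilde N=\Sigma\times\R^{c'}\times\R^{c'},\qquad\widetilde Y=H\times\mathrm{Hom}(L^\perp,\R^w)^2,
\]
with the free involutions $(x,a,a')\mapsto(\tau x,a',a)$ and $(p,V,V')\mapsto(\theta p,V',V)$. Let $N$ and $Y$ be the quotients. The tubular coordinates at $x$ and $\tau x$ give
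\begin{equation}\label{eq:Q}
Q_{\{x,\tau x\}}=T_{(x,0,0)}\widetilde N\oplus L^\perp\oplus L^\perp .
\end{equation}

Consider a $1$-jet with value $(p,V,V')$ whose $H$-component has derivative $\Xi$, taking values in $H_0$. Let it belong to $\mathcal R$ if
\[
\Theta_r(\xi,u,u')=A_r\Xi\xi+A_rVu+A_{-r}V'u'
\]
is an isomorphism onto $\R^w$ for every $r\in\partial(p)$. By \eqref{eq:sym}, this condition is preserved by the involution of $\widetilde Y$. It therefore defines a subset $\mathcal R\subset J^1(N,Y)$. This subset is open by ($*$), and it is invariant under local diffeomorphisms of $N$.

An equivariant solution $(\psi,V,V'):\widetilde N\to\widetilde Y$ gives a map
\begin{equation}\label{eq:e}
e(x,a,u)=\psi(x,a,0)+V(x,0,0)u
\end{equation}
on the tubular neighborhood. We have $e(\tau x,a',u')=\theta\psi(x,0,a')+V'(x,0,0)u'$, so $\delta_re=\Theta_r$. Thus any smooth extension of $e$ from a smaller tube to $D$ is adapted. We now construct a formal solution in the class of $\delta g$.

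\emph{Step 2: the first $q$ coordinates.}
By \eqref{eq:odd} there is a smooth odd map $z:\Sigma\to L\setminus\{0\}$. Choose smoothly varying linear maps $\alpha_x:Q_{\{x,\tau x\}}\to L$ with $\alpha_{\tau x}=-\alpha_x$. Regard $u,u'$ as the projections onto the last two summands of \eqref{eq:Q}. Define maps from $Q_{\{x,\tau x\}}$ to $\R^q$ by
\[
P=\alpha_x+u-u',\qquad W=\tfrac12(u+u'),\qquad G_r=\diag(r)P-W,
\]
for $r\in\partial(z(x),0)$. Replacing $x$ by $\tau x$ changes the signs of both $P$ and $r$. So the family $\{G_r\}$ depends only on the point of $\Delta$.

We claim that, for generic $(z,\alpha)$,
\begin{equation}\label{eq:onto}
(P_J,G_r):Q_{\{x,\tau x\}}\to\R^J\times\R^q\ \text{ is onto for every }x,\text{ where }J=J(z(x)).
\end{equation}
The subscript $J$ selects coordinates. For $i\notin J$ we have $r_i=\varphi'(z_i)\ne0$. Let $E$ be the diagonal matrix with entries $1/r_i$ outside $J$ and $0$ on $J$. By row operations, \eqref{eq:onto} is equivalent to the surjectivity of
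\[
(P-EW,\ W_J):\ Q_{\{x,\tau x\}}\to(L\oplus L^\perp)\times\R^J.
\]
The component in $L^\perp\times\R^J$ does not involve $\alpha$. It is onto, by Lemma~\ref{lem:block}(i) and because $u-u'$ and $W$ are independent coordinates. Its kernel has dimension $w-k+1-|J|$. On this kernel, the component in $L$ is $\alpha_x$ plus a map independent of $\alpha_x$. It fails to be onto for a set of $\alpha_x$ of codimension $w-2k+2-|J|$.

The condition $J(z)=J$ has codimension $|J|$ in $L$. So the bad pairs $(z(x),\alpha_x)$ form a semialgebraic set of codimension at least $w-2k+2\ge d+4$. The pair $(z,\alpha)$ is a section of a bundle over the $d$-manifold $\Delta$, and general position proves the claim.

\emph{Step 3: a common right inverse.}
There is a continuous bundle map $R:\Delta\times\R^q\to Q$ such that
\begin{equation}\label{eq:R}
G_rR=I\qquad\text{for all }x\in\Sigma\text{ and }r\in\partial(z(x),0).
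\end{equation}
Indeed, fix $x_0$ and put $J_0=J(z(x_0))$. For $x$ near $x_0$ we have $J(z(x))\subset J_0$. Let $r^0(x)$ equal $\varphi'(z(x))$ outside $J_0$ and $0$ on $J_0$. By \eqref{eq:onto}, the continuous family $(P_{J_0},G_{r^0})$ is onto near $x_0$. So we can choose $R$ continuously there with $P_{J_0}R=0$ and $G_{r^0}R=I$. This $R$ satisfies \eqref{eq:R}. Since \eqref{eq:R} is affine in $R$, a partition of unity on $\Delta$ gives a global choice.

\emph{Step 4: the remaining coordinates.}
The map $\delta g\circ R$ sends $\Delta$ to the manifold of injective linear maps $\R^q\to\R^w$. This manifold is $(w-q-1)$-connected, and $w-q-1>d$. So $\delta g\circ R$ is homotopic to the constant map $(I,0)$. Lift the homotopy to $\mathrm{GL}_w$. It follows that $\delta g$ is homotopic through isomorphisms to some
\[
G=(G',G''):Q\to\R^q\times\R^{w-q}\qquad\text{with }G'R=I,\quad G''R=0.
\]

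Put $p=(z(x),0)$. Define $\Xi$, $V$ and $\theta V'$ as the restrictions of $(P,G'')$ to the three summands of \eqref{eq:Q}. These data are equivariant. Since $M$ is $0$ on $L$ and $\frac12I$ on $L^\perp$, direct substitution gives
\[
\Theta_r=(G_r,G'').
\]
The kernel of $G''$ is the image of $R$, so $\Theta_r$ is an isomorphism by \eqref{eq:R}. Take the formal derivatives of $V,V'$ to be zero, and extend all data constantly in $(a,a')$. This gives a formal solution of $\mathcal R$.

Put $r_\eta=\varphi_\eta'(z)$. By ($*$), \eqref{eq:R} and compactness, $G_{r_\eta}R\to I$ uniformly as $\eta\to0$. Hence, for small $\eta$, the segment from $G$ to $\Theta_{r_\eta}$ consists of isomorphisms.

\emph{Step 5: a genuine solution.}
Since $c'>0$, the manifold $N$ has no compact component. By (T3), the formal solution is homotopic within $\mathcal R$ to a solution. The homotopy lifts equivariantly to the double covers. Restrict it to the compact zero section, and at each time take $r_\eta=\varphi_\eta'(z)$ for the current value of $z$. By ($*$), all the resulting maps $\Theta_{r_\eta}$ are isomorphisms when $\eta$ is small. At the end of the homotopy, $\Theta_{r_\eta}=\delta(F^\eta\circ e)$ with $e$ as in \eqref{eq:e}.

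Finally, $\dim H=w-k+1>2d$. So a $C^1$-small equivariant perturbation of $\psi$ near the zero section makes $\Delta\to H/\theta$ an embedding. Then $e$ is injective on $\Sigma$, and its other properties persist.
\end{proof}

\subsubsection{Extension over a cone}
Coning off the double points is a classical device in embedding theory \citep{Penrose}. We use the compact star-shaped set
\[
C=\{tx:x\in\Sigma,\ 0\le t\le1\}\subset D.
\]
It need not be a manifold, but it is smoothly parametrized by $d+1$ parameters.

\begin{lemma}[No Further Identifications]\label{lem:cone}
The map $e$ of Lemma~\ref{lem:local} can be chosen so that (a) and (b) of Lemma~\ref{lem:tight} hold for $Z=C$.
\end{lemma}
\begin{proof}
On $\Sigma$, condition (a) follows from Lemma~\ref{lem:block}(ii) and the injectivity of $e$. Condition (b) follows from adaptedness, because $X\mapsto[X,0]$ is injective. By Lemma~\ref{lem:tight} and ($*$), both conditions hold on a small closed tube $U_0$ around $\Sigma$. Choose a smooth $\beta\ge0$ whose zero set is $U_0$. Consider the maps $e_T=e+\beta T$, where $T:\R^n\to\R^w$ is affine.

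For $x\notin U_0$, the $1$-jet of $e_T$ at $x$ is an invertible affine function of $T$. By Lemma~\ref{lem:block}(iv) and $c+1>d+1$, condition (b) holds on $C$ for almost every $T$.

The semialgebraic set $\{(p,p'):F(p)=F(p')\}$ has finite fibers over $p'$, by Lemma~\ref{lem:block}(iii). After stratification, it is therefore covered by countably many graphs $p=\zeta(p')$, with $\zeta$ smooth on an open set. If $x\notin U_0$ and $x'\ne x$, varying $T$ moves $e_T(x)$ freely while keeping $e_T(x')$ fixed. So $e_T(x)=\zeta(e_T(x'))$ imposes $w$ independent conditions on $T$. Pairs in $C$ have $2d+2<w$ parameters. Hence (a) also holds for almost every $T$.
\end{proof}

\begin{lemma}[A Path to the Target]\label{lem:path}
The maps $F\circ e$ and $g$ are joined by a continuous path in $\Lp$ of maps that are tight near $C$.
\end{lemma}
\begin{proof}
Fix a small $\eta$. By Lemmas~\ref{lem:tight} and~\ref{lem:cone}, the segment from $F\circ e$ to $\gamma_0=F^\eta\circ e$ consists of maps tight near $C$. It remains to join the smooth maps $\gamma_0$ and $\gamma_1=g$.

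Let $N_1$ be the quotient of $\Sigma\times\R^c\times\R^c$ by $(x,a,a')\mapsto(\tau x,a',a)$. It is a $w$-manifold whose tangent bundle along the zero section $\Delta$ is $Q$. For $i=0,1$, define
\[
\psi_i:N_1\to\R^w,\qquad\psi_i(x,a,a')=\gamma_i(x,a)+\gamma_i(\tau x,a')-\gamma_i(x,0).
\]
The derivative of $\psi_i$ along $\Delta$ is $\delta\gamma_i$. By Lemma~\ref{lem:local}, $\psi_0$ and $\psi_1$ are immersions of a thin open tube around $\Delta$, and they are homotopic as formal immersions. By (T3) they are joined by a smooth path of immersions $\psi_s$. Both ends are injective on $\Delta$, and $2d+1<w$. By general position we may assume that every $\psi_s$ is injective on $\Delta$.

Using a cutoff function, patch $\psi_s(x,a,0)$ near $\Sigma$ with $(1-s)\gamma_0+s\gamma_1$ elsewhere. This gives a smooth path $\gamma_s$ in $\Lp$. By Lemma~\ref{lem:tight} and compactness, all $\gamma_s$ are tight near one closed tube $U_0$ around $\Sigma$.

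Choose a smooth $\beta\ge0$ with zero set $U_0$, and replace $\gamma_s$ by $\gamma_s+s(1-s)\beta T$ for a generic affine $T$. For $0<s<1$ and $x\in C\setminus U_0$, a non-injective derivative at $x$ has codimension $c+1$, while $(s,x)$ has $d+2$ parameters. A coincidence with another point $x'\in C$ has codimension $w$, while $(s,x,x')$ has $2d+3$ parameters. By \eqref{eq:dims} neither occurs. Lemma~\ref{lem:tight} shows that every map of the new path is tight near $C$.
\end{proof}

\subsubsection{Completion of the proof}
By Lemmas~\ref{lem:path} and~\ref{lem:transport}, we have $g=\Phi_1\circ F\circ e$ on a set $U=\{x\in D:\operatorname{dist}(x,C)<\varepsilon\}$, where $\Phi_1$ is a limit of diffeomorphisms. We may assume that $F\circ e$ is tight on $U$. Since $F$ is locally Lipschitz, $e$ is then an immersion on $U$. It is also injective on $U$: the only pairs it could identify are the pairs $(x,\tau x)$, and $\theta$ has no fixed point in $H$.

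The set $U$ is star-shaped. Choose a smooth $\chi:\R^n\to[0,1]$ that vanishes near $C$ and equals $1$ outside $U$. Let $\mu_s$ be the flow of the vector field $-\chi(x)x$. For $s\ge0$ it embeds $D$ in itself and fixes a neighborhood of $\Sigma$. For some $s_1$ we have $\mu_{s_1}(D)\subset U$.

By Lemma~\ref{lem:tight}, every $g\circ\mu_s$ is tight on $D$. Lemma~\ref{lem:transport} gives a limit of diffeomorphisms $\Phi_2$ with
\[
g=\Phi_2\circ g\circ\mu_{s_1}=\Phi_2\circ\Phi_1\circ F\circ(e\circ\mu_{s_1})\qquad\text{on }D.
\]
The map $e\circ\mu_{s_1}$ is a smooth embedding of the ball $D$. By (T1) it equals $\Psi\circ\iota$ for some $\Psi\in\Diff(\R^w)$. Approximating $\Phi_2\circ\Phi_1$ by a diffeomorphism proves Theorem~\ref{thm:factor}.\qed

\subsection{Proof of Proposition~\ref{prop:omega}}\label{app:omega}
Put $a=m-n\ge1$ and $d=2n-m$. Take $j=\lfloor d/2\rfloor$ for the first claim and $j=d$ for the second. Since $\Omega(n,m)\le2n+1$, both claims follow from $\Omega(n,m)\ge m+j+1$, which we now prove.

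Let $\lambda$ be the tautological line bundle over $\RP^j$. There is a bundle $\xi$ of rank $d-j$ such that $T\RP^j\oplus\xi\oplus a\lambda$ is stably trivial. In the first case this holds because $d-j\ge j$. In the second take $\xi=0$. The sum is then stably $(n+1)\lambda$, which is trivial over $\RP^d$ by the Hurwitz--Radon theorem: there is a linear space of dimension $\hr(n+1)$ of square matrices of size $n+1$ whose nonzero members are invertible.

The total space of $\xi\oplus\R^a\oplus a\lambda$ is thus an open parallelizable $m$-manifold. By (T3) it has an immersion $\psi$ into $\R^m$. Write its points as $[s,v,b,b']=[-s,v,b,-b']$, with $s\in S^j$. The pullback of $\xi\oplus\R^a$ to $S^j$ is trivial, because either $\xi=0$ or the pullback is stably trivial of rank greater than $j$. So its total space can be identified with an open set $U\cong S^j\times\R^{n-j}$ of $\R^n$. Define
\[
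f:U\to\R^m,\qquad f(s,v,b)=\psi[s,v,b,b].
\]

Put $x_s=(s,0,0)$. Then $f(x_s)=f(x_{-s})$, and the images of $df$ at these two points span $\R^m$. Let $R_s$ be the least-norm right inverse of the derivative of $f(x)-f(x')$ at $(x_s,x_{-s})$. For small $\varepsilon$ and $y\in\R^m$ with $|y|\le1$, put
\[
(x,x')=(x_s,x_{-s})+\varepsilon R_sy.
\]
These are pairs of distinct points in a compact set $K\subset U$. Replacing $(s,y)$ by $(-s,-y)$ exchanges $x$ and $x'$. Also $f(x)-f(x')=\varepsilon y+O(\varepsilon^2)$.

Suppose that $\E_{n,m,m+j}$ is universal. Then there is a continuous injection $(g,h):K\to\R^m\times\R^j$ with $g$ as close to $f$ as we wish. The difference of its values at $x$ and $x'$ is an odd, nowhere zero function of $(s,y)$. For $|y|=1$ it has positive inner product with $(y,0)$. Extend it over $1\le|y|\le2$ by linear interpolation to $(y,0)$. Collapsing each sphere $S^j\times\{y\}$ with $|y|=2$ to a point gives an odd map $S^{m+j}\to\R^{m+j}\setminus\{0\}$. This contradicts the Borsuk--Ulam theorem.\qed

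\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We construct a triple point whose three pairs of sheets would all have to be glued by the same block. We then show that a fold cannot do this.

\emph{The target.}
Put $c=w-n$, so that $3c\le w$. In $\R^w=(\R^c)^3\times\R^{w-3c}$, let $\Pi_i$ be the $n$-plane on which the $i$-th block vanishes, for $i=1,2,3$. Choose a unit vector $b\in\Pi_1\cap\Pi_3$. Let $D_1\subset\Pi_1$ and $D_3\subset\Pi_3$ be the balls of radius $2$ centered at $b$ and $-b$. Let $D_2\subset\Pi_2$ be the ball of radius $\frac12$ centered at $0$. Place $D_i$ at height $i$ in $\R^{w+1}$, and let $o_i\in D_i$ be the point over $0$.

Join $-b\in\partial D_1$ to a point of $\partial D_2\cap\Pi_3$ by a thin band. Its core rises from height $1$ to height $2$ and projects to an immersed arc in the interior of $D_3$. We require the projection of the band to be transverse to $\Pi_3$ along this arc. This can be arranged because the $n$-planes that contain a given line of $\Pi_3$ and are transverse to $\Pi_3$ form a connected set. In the same way, join a point of $\partial D_2\cap\Pi_1$ to $b\in\partial D_3$ by a band between heights $2$ and $3$, lying over the interior of $D_1$ and transverse to $\Pi_1$.

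After rounding corners, the union is a smoothly embedded $n$-ball. Parametrize it by a ball $K\subset\R^n$, and let $f:K\to\R^w$ be the projection. By (T1) and \eqref{eq:hwang}, $f$ is a uniform limit of MLPs of width $w+1$. The two bands provide paths of transverse double pairs of $f$, from $(o_1,o_3)$ to $(o_2,o_3)$ and to $(o_1,o_2)$.

\emph{A degree.}
Along these paths choose a continuous family of small $w$-discs in $K\times K$ that avoid the diagonal and meet $\{f(x)=f(x')\}$ transversely, at their centers only. Fix a sufficiently small $\varepsilon>0$. Call a continuous map $E:K\times K\to\R^w$ \emph{controlled} if all its zeros satisfy $|f(x)-f(x')|\le2\varepsilon$. A controlled map has no zero on the boundaries of the discs. Its degree modulo $2$ is therefore the same on all of them. Denote it by $\deg E$.

Suppose that a ReLU ResNet of widths $(w,1)$ is at distance less than $\varepsilon$ from $f$. By a small perturbation, we may assume that $T_\alpha$ is injective, $T_\beta$ is invertible, and both linear pieces of each block are invertible. Let $R_j$ be the state after $j$ blocks. The maps $E_j(x,x')=R_j(x)-R_j(x')$ are controlled. We have $\deg E_0=0$ and $\deg E_N=1$. Choose $j$ with $\deg E_{j-1}=0$ and $\deg E_j=1$.

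Composing a state with a homeomorphism of $\R^w$ does not change this degree, because a homeomorphism preserves the generator of $H^w(\R^{2w},\R^{2w}\setminus\text{diagonal};\mathbb F_2)$. So the $j$-th block is not a homeomorphism. Up to homeomorphisms on both sides, it is the fold $(s,y)\mapsto(|s|,y)$. Write $R_{j-1}=(s,y)$ in these coordinates, and put
\[
E^\pm(x,x')=\bigl(s(x)\pm s(x'),\ y(x)-y(x')\bigr).
\]
Both maps are controlled, since their zeros are zeros of $E_j$. The number $|s|-|s'|$ has the sign of $(s-s')(s+s')$. Counting zeros after a generic perturbation gives $\deg E_j=\deg E^-+\deg E^+$. Since $\deg E^-=\deg E_{j-1}$, we obtain
\begin{equation}\label{eq:deg}
\deg E^-=0,\qquad\deg E^+=1.
\end{equation}

\emph{The triple point.}
Let $N_i\subset D_i$ be fixed small cubes centered at $o_i$, and let $X=N_1\times N_2\times N_3$. For $a<b$, let $X_{ab}\subset X$ be the set where $|f(x_a)-f(x_b)|>2\varepsilon$. The map $f(x_a)-f(x_b)$ is the restriction of a surjective linear map to the convex set $X$. Hence $H^w(X,X_{ab};\mathbb F_2)=\mathbb F_2$, generated by the pullback $u_{ab}$ of the generator $u$ of $H^w(\R^w,\R^w\setminus\{0\};\mathbb F_2)$. For controlled $E$, restriction to a transverse disc shows that $E(x_a,x_b)$ pulls $u$ back to $(\deg E)\,u_{ab}$.

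The two maps
\[
\bigl(E^+(x_1,x_2),\,E^+(x_2,x_3)\bigr)\qquad\text{and}\qquad\bigl(E^+(x_1,x_2),\,E^-(x_1,x_3)\bigr)
\]
differ by a linear automorphism of $\R^{2w}$. Let $X'\subset X$ be the set where $|f(x_1)-f(x_2)|+|f(x_2)-f(x_3)|>6\varepsilon$. It lies in both $X_{12}\cup X_{23}$ and $X_{12}\cup X_{13}$. Pulling back $u\times u$ gives
\[
(\deg E^+)^2\;u_{12}\smile u_{23}=\deg E^+\deg E^-\;u_{12}\smile u_{13}\qquad\text{in }H^{2w}(X,X';\mathbb F_2).
\]
By \eqref{eq:deg}, $u_{12}\smile u_{23}=0$.

On the other hand, the linear map $(x_1-x_2,\,x_2-x_3):\Pi_1\times\Pi_2\times\Pi_3\to\R^{2w}$ is onto, since its kernel has dimension $w-3c=3n-2w$. For small $\varepsilon$, the class $u_{12}\smile u_{23}$ is therefore nonzero on a $2w$-disc transverse to this kernel. This contradiction proves the theorem.\qed

\begin{thebibliography}{99}\small

\bibitem[Akhmetiev and Melikhov(2017)]{Akhmetiev}
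P.~M. Akhmetiev and S.~A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

\bibitem[Balan et al.(2006)]{Balan}
R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem[Cai(2023)]{Cai}
Y.~Cai. Achieve the minimum width of neural networks for universal approximation. \emph{ICLR}, 2023.

\bibitem[Chu and Weinkove(2026)]{Chu}
B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem[Eliashberg and Mishachev(2002)]{EM}
Y.~Eliashberg and N.~Mishachev. \emph{Introduction to the $h$-Principle}. American Mathematical Society, 2002.

\bibitem[Gromov(1969)]{Gromov}
M.~Gromov. Stable mappings of foliations into manifolds. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 33 (1969), 707--734.

\bibitem[Haefliger(1963)]{Haefliger}
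A.~Haefliger. Plongements diff\'erentiables dans le domaine stable. \emph{Comment. Math. Helv.} 37 (1962/63), 155--176.

\bibitem[Hanin and Sellke(2017)]{Hanin}
B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[He et al.(2016)]{He}
K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.

\bibitem[Hwang(2023)]{Hwang}
G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

\bibitem[Kidger and Lyons(2020)]{Kidger}
P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.

\bibitem[Leshno et al.(1993)]{Leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993), 861--867.

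\bibitem[Li et al.(2023)]{Li}
Q.~Li, T.~Lin and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.} 25 (2023), 1671--1709.

\bibitem[Lin and Jegelka(2018)]{Lin}
H.~Lin and S.~Jegelka. ResNet with one-neuron hidden layers is a universal approximator. \emph{NeurIPS}, 2018.

\bibitem[Mijoski and Karbevski(2026)]{Mijoski}
A.~Mijoski and M.~Karbevski. Can an MLP absorb its own skip connection exactly? arXiv:2604.23705, 2026.

\bibitem[Palais(1960)]{Palais}
R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11 (1960), 274--277.

\bibitem[Park et al.(2021)]{Park}
S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021.

\bibitem[Penrose et al.(1961)]{Penrose}
R.~Penrose, J.~H.~C. Whitehead and E.~C. Zeeman. Imbedding of manifolds in Euclidean space. \emph{Ann. of Math.} 73 (1961), 613--623.

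\bibitem[Ren and Lim(2026)]{Ren}
J.~Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

\bibitem[Rourke and Sanderson(2001)]{Rourke}
C.~Rourke and B.~Sanderson. The compression theorem I. \emph{Geom. Topol.} 5 (2001), 399--429.

\bibitem[Tabuada and Gharesifard(2021)]{Tabuada}
P.~Tabuada and B.~Gharesifard. Universal approximation power of deep residual neural networks via nonlinear control theory. \emph{ICLR}, 2021.

\bibitem[Zhou et al.(2026)]{Zhou}
Q.~Zhou, X.~Zhou and X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

\end{thebibliography}
\end{document}
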